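# Kojima's Determinant Criterion on Stratified Convex Sets: Counterexamples to Matsumoto's Conjecture and Geometric Conditions for Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We study the program $\mathbf{Pro}(f,h;K)$ of minimizing $f$ subject to $h(x)=0$ and $x\in K$, where $f,h$ are $C^2$ and $K\subset\mathbf R^n$ is closed and convex. The dimension of the normal cone divides $K$ into strata. Matsumoto conjectured that, when this is a $C^2$ stratification, the projector onto $K$ is directionally differentiable and satisfies his regular boundary condition.

First, we disprove both assertions by cones of the least possible dimensions, three and four. The second cone is a spectrahedron with analytic strata, and Kojima's determinant criterion for strong stability is false on it.

Secondly, we prove that criterion without semismoothness and without a hypothesis on the degree. We assume linear independence, the regular boundary condition, and the existence of a least or a greatest matrix in the B-subderivative of the projector.

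Thirdly, we verify the last two assumptions, for all multipliers, in three situations:

- at points where every vector orthogonal to the normal cone extends to a $C^1$ tangent field;
- on every semialgebraic $K$, outside a subset of dimension less than $r$ of the $r$-th stratum;
- everywhere on a cone that is $C^2$ stratified together with its polar and whose faces do not degenerate.

**Key words.** Nonlinear programming, Strong stability, Coherent orientation, Euclidean projector, Stratification, Principal curvature, Spectrahedron

## 1 Introduction.

Let $K\subset\mathbf R^n$ be a nonempty closed convex set, and let $f:\mathbf R^n\to\mathbf R$ and $h:\mathbf R^n\to\mathbf R^\ell$ be $C^2$. We consider

$$\mathbf{Pro}(f,h;K)\qquad \text{minimize } f(x)\quad\text{subject to}\quad x\in K,\quad h(x)=0 .$$

Write $z^+=\rho(z)$ for the Euclidean projection of $z$ onto $K$, and $z^-=z-z^+$. The stationary solutions are the points $z^+$ for which $(z,\lambda)$ is a zero of

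$$\psi(z,\lambda)=\bigl(\nabla f(z^+)+Dh(z^+)^T\lambda+z^-,\ h(z^+)\bigr).$$

A stationary solution is strongly stable if it persists, uniquely and continuously, under $C^2$ small changes of $(f,h)$. For classical programs with linearly independent constraints, Kojima [11] proved that this happens exactly when the limiting Jacobians of $\psi$ have determinants of one nonzero sign. We call this equivalence *Kojima's criterion*.

Matsumoto [15], [16], [17] asked how far the criterion extends to other sets $K$. Theorem 4.6 of [17] gives a version that rests on Gowda's inverse function theorem [8]; see also [19]. It assumes semismoothness of $\rho$ and a *regular boundary condition* on $K$. It also requires the solution to be isolated and the common sign to equal the local degree of $\psi$.

To replace the hypotheses on $\rho$ by geometry, Matsumoto introduced the strata

$$K_r=\{x\in K:\ \text{the normal cone of $K$ at $x$ has dimension } n-r\}.$$

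He calls this a $C^2$ stratification if each nonempty $K_r$ is an $r$-dimensional $C^2$ submanifold. Conjecture 5.7 of [17] asserts that a $C^2$ stratification implies both directional differentiability of $\rho$ and the regular boundary condition. Its purpose was to carry Kojima's theory over to all cones with such a stratification.

We show that both assertions are false, and that the intended consequence is false too. We then prove Kojima's criterion under a hypothesis of a different kind: the limiting Jacobians of $\rho$ have a least element in the semidefinite order, and its kernel is the span of the normal cone. This hypothesis can be derived from the geometry of the strata. In particular, it holds when the $C^2$ stratification is required of both a cone and its polar and the faces do not degenerate.

The closest earlier results are the following.

- Robinson [21] proved that coherent orientation characterizes invertibility of normal maps of linear transformations over polyhedra.
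- Dontchev and Rockafellar [4] proved that the Aubin property implies strong regularity over polyhedra.
- Ma and Sun [14] extended this to $C^2$-cone reducible sets, and showed that it fails for some semialgebraic sets.

The symmetry present in optimization problems lets us dispense with cone reducibility. Our class contains the cone reducible sets and also sets whose projector is neither semismooth nor directionally differentiable. Unlike [14], we do not treat nonsymmetric variational inequalities. Our main outside tool is the theorem of Guerra and Tione [9] on the index of Hessians.

In section 2,

- we fix notation and recall the curvature formula for the Jacobian of $\rho$.

In section 3,

- we show that, under linear independence, the regular boundary condition is necessary as well as sufficient for one half of Kojima's criterion.

In section 4,

- we disprove the two assertions of the conjecture, and also the claim of [17] that the projector onto every closed convex cone is semismooth.

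In section 5,

- we prove Kojima's criterion under linear independence and the regular boundary condition, when the limiting Jacobians of $\rho$ have a least or a greatest element; and
- we show that this last hypothesis cannot simply be omitted.

In section 6,

- we verify the hypotheses on $K$ in the three situations listed in the abstract.

## 2 Preliminaries.

We use the following notation.

| Symbol | Meaning |
|---|---|
| $\sigma(x)$ | the normal cone of $K$ at $x$ |
| $\mathbf R\sigma(x)$ | its linear span |
| $T(x)$ | the subspace $\sigma(x)^\perp$, of dimension $r$ for $x\in K_r$ |
| $V_r$ | $\rho^{-1}(K_r)$ |
| $K^\circ$ | the polar of a cone $K$ |
| $\operatorname{ri}$ | the relative interior |
| $A\preceq A'$ | $A'-A$ is positive semidefinite |
| $L(x,\lambda)$ | $f(x)+\langle\lambda,h(x)\rangle$ |

**Definition 2.1.** (see [11], [17]) A zero $(\bar z,\bar\lambda)$ of $\psi$ is a *stationary point*, and $\bar x=\bar z^+$ is a *stationary solution*. It is *strongly stable* if there is a closed ball $U$ about $\bar x$ with the following property. Every $(f',h')$ close enough to $(f,h)$ in $C^2(U)$ has exactly one stationary solution in $U$, and this solution tends to $\bar x$ as $(f',h')\to(f,h)$.

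At a stationary point we put $H=\nabla_x^2L(\bar x,\bar\lambda)$, $B=Dh(\bar x)$ and

$$J(C)=\begin{pmatrix}HC+I-C&B^T\\ BC&O\end{pmatrix}.$$

**Condition 2.2.** (LICQ at $\bar x$) *If $B^T\mu\in\mathbf R\sigma(\bar x)$, then $\mu=0$.*

**Definition 2.3.** Let $\Phi:\mathbf R^m\to\mathbf R^m$ be Lipschitz near $\bar y$.

- The *B-subderivative* $\partial_B\Phi(\bar y)$ is the set of limits of Jacobians $D\Phi(y_k)$ with $y_k\to\bar y$.
- It is *coherently oriented* if its members have determinants of one nonzero sign.
- $\Phi$ is *Lipschitz homeomorphic around* $\bar y$ if $\|\Phi(y)-\Phi(y')\|\ge c\|y-y'\|$ near $\bar y$ for some $c>0$. By invariance of domain, it then maps a neighborhood of $\bar y$ onto a neighborhood of $\Phi(\bar y)$.

**Fact 2.4.**

(i) *(see [3]) The map $\partial_B\Phi$ is upper semicontinuous with compact values. Each difference $\Phi(y)-\Phi(y')$ equals $A(y-y')$ for some $A$ in the convex hull of the B-subderivatives along $[y,y']$.*

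(ii) *(see [24]) The convex hull of $\partial_B\Phi(\bar y)$ is unchanged if the points $y_k$ are required to avoid a given null set.*

(iii) *If $\Phi$ is Lipschitz homeomorphic around $\bar y$, then $\partial_B\Phi(\bar y)$ is coherently oriented.*

(iv) *The projector $\rho$ is the gradient of $\frac12\|z\|^2-\frac12\|z^-\|^2$. Every $C\in\partial_B\rho(z)$ is symmetric, and $O\preceq C\preceq I$.*

For (iii), note that the Jacobians have uniformly bounded inverses and that the local degree of a homeomorphism is constant on a ball.

**Condition 2.5.** (regular boundary condition at $z$, see [17]) *$\ker C\subset\mathbf R\sigma(z^+)$ for every $C\in\partial_B\rho(z)$.*

**Definition 2.6.** Suppose that $K$ has a $C^2$ stratification, and let $x=z^+\in K_r$. The tangent space of $K_r$ at $x$ is contained in $T(x)$, so the two are equal by dimension.

Define a symmetric operator $A_z$ on $T(x)$ by

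$$\langle A_zt,t\rangle=-\langle z^-,c''(0)\rangle,$$

where $c$ is a $C^2$ curve in $K_r$ with $c(0)=x$ and $c'(0)=t$. It is positive semidefinite and depends linearly on $z^-$. The *curvature matrix* $\Gamma_K(z)$ equals $(I+A_z)^{-1}$ on $T(x)$ and zero on $\mathbf R\sigma(x)$. Equivalently,

$$\langle y,\Gamma_K(z)y\rangle=\max_{t\in T(x)}\bigl(2\langle y,t\rangle-\|t\|^2-\langle A_zt,t\rangle\bigr).\tag{1}$$

The formula at interior points in the next lemma is that of Theorem 5.2 of [17].

**Lemma 2.7.** *Suppose that $K$ has a $C^2$ stratification.*

(i) *$\Gamma_K$ is continuous on each $V_r$, and $\Gamma_K(z+w)\preceq\Gamma_K(z)$ for $w\in\sigma(z^+)$.*

(ii) *$D\rho=\Gamma_K$ at every interior point of each $V_r$, and almost everywhere in $\mathbf R^n$.*

Proof: Part (i) follows from the definition and (1).

Let $\mathcal N_r$ be the normal bundle of $K_r$, an $n$-dimensional $C^1$ manifold. For $z\in V_r$, its tangent space at $(z^+,z^-)$ consists of the pairs $(t,A_zt+\nu)$ with $t\in T(z^+)$ and $\nu\perp T(z^+)$. Hence $(x,v)\mapsto x+v$ is a local diffeomorphism from $\mathcal N_r$ to $\mathbf R^n$ at this point.

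Let $\pi$ be the first component of its local inverse. At the points of $V_r$ near $z$ we have $\rho=\pi$ and $D\pi=\Gamma_K$. Two Lipschitz maps that agree on a measurable set have the same derivative almost everywhere on it. This proves (ii). ∎

## 3 The Regular Boundary Condition and Strong Stability.

No stratification is assumed in this section. We first describe the kernels in Condition 2.5 without derivatives.

**Lemma 3.1.** *A unit vector $d$ lies in $\ker C$ for some $C\in\partial_B\rho(\bar z)$ if and only if there are points $p_k\ne q_k$ tending to $\bar z$ such that*

$$\frac{p_k-q_k}{\|p_k-q_k\|}\to d,\qquad \frac{p_k^+-q_k^+}{\|p_k-q_k\|}\to0 .$$

Proof: If $D\rho(q_k)d\to0$, take $p_k=q_k+\tau_kd$ with $\tau_k>0$ small enough.

Conversely, Fact 2.4(i) gives a convex combination of members of $\partial_B\rho(\bar z)$ that annihilates $d$. These members are positive semidefinite, so one of them annihilates $d$. ∎

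The next lemma is standard; compare [2], [20].

**Lemma 3.2.** *Let $(\bar z,\bar\lambda)$ be a stationary point with LICQ at $\bar x$. Then $\bar x$ is strongly stable in each of the following cases:*

(i) *$\psi$ is Lipschitz homeomorphic around $(\bar z,\bar\lambda)$;*

(ii) *$H$ is positive definite.*

Proof: Let $W$ be a small ball about $(\bar z,\bar\lambda)$. We claim that, if $U$ and the perturbation are small enough, every perturbed stationary point with $z^+\in U$ lies in $W$.

Otherwise there are $x_k\to\bar x$, $v_k\in\sigma(x_k)$, $a_k\to\nabla f(\bar x)$, $B_k\to B$ and multipliers $\lambda_k$ bounded away from $\bar\lambda$ such that $a_k+B_k^T\lambda_k+v_k=0$. Subtract the unperturbed equation and divide by $\|\lambda_k-\bar\lambda\|$. A subsequence yields a unit vector $\mu$ with $B^T\mu\in\mathbf R\sigma(\bar x)$, contrary to LICQ.

(i) On $\{(z,\lambda)\in W:z^+\in U\}$, the perturbed map differs from $\psi$ by a map with small supremum and small Lipschitz constant. It is therefore injective there. Since $\psi$ has nonzero degree on small balls about $(\bar z,\bar\lambda)$, the perturbed map has a zero that tends to this point.

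(ii) We may assume that the perturbed Lagrangians are strictly convex on $U$ for the multipliers occurring in $W$. A stationary solution in $U$ is then the only minimizer of its Lagrangian on $K\cap U$. Hence it is the only minimizer of $f'$ on the feasible part of $U$. This gives uniqueness, and shows that $\bar x$ is a strict minimizer.

LICQ implies Robinson's constraint qualification. This qualification persists nearby, and it ensures that the perturbed feasible sets contain points tending to $\bar x$ (see [2]). The minimizers of $f'$ on the feasible part of $U$ therefore tend to $\bar x$ and are stationary. ∎

The implication (i)⇒(iii) below is due to Matsumoto [16], [17]. The converse shows that his condition cannot be weakened.

**Theorem 3.3.** *Fix $K$ and $\bar z$. Consider all programs over $K$ that have a stationary point $(\bar z,\bar\lambda)$ and satisfy LICQ at $\bar x=\bar z^+$. The following are equivalent.*

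(i) *The regular boundary condition holds at $\bar z$.*

(ii) *For each such program, $\bar x$ is strongly stable if and only if $\psi$ is Lipschitz homeomorphic around $(\bar z,\bar\lambda)$.*

(iii) *For each such program, strong stability of $\bar x$ implies coherent orientation of $\partial_B\psi(\bar z,\bar\lambda)$.*

Proof: (i)⇒(ii): One direction is Lemma 3.2. For the other, suppose that $\psi$ is not Lipschitz homeomorphic. Then there are distinct points $y_k=(z_k,\lambda_k)$ and $y_k'=(z_k',\lambda_k')$ tending to $(\bar z,\bar\lambda)$ with

$$\psi(y_k')-\psi(y_k)=o(\delta_k),\qquad\delta_k=\|y_k'-y_k\|.$$

Let $x_k,x_k'$ be the projections of $z_k,z_k'$. Along a subsequence, $(y_k'-y_k)/\delta_k\to(d,\mu)\neq0$ and $(x_k'-x_k)/\delta_k\to e$.

If $e=0$, then $d+B^T\mu=0$. Lemma 3.1 and (i) give $d\in\mathbf R\sigma(\bar x)$, so LICQ gives $(d,\mu)=0$. Hence $e\ne0$.

We can therefore choose matrices $B_k\to O$ with $B_k(x_k'-x_k)=h(x_k')-h(x_k)$. Let $\psi_1$ be the first block of $\psi$, and put

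$$a_k=\psi_1(y_k)-B_k^T\lambda_k,\qquad a_k'=\psi_1(y_k')-B_k^T\lambda_k'.$$

Then $a_k\to0$ and $a_k'-a_k=o(\delta_k)$. Choose symmetric matrices $S_k\to O$ with $S_k(x_k'-x_k)=a_k'-a_k$, and set

$$f_k(x)=f(x)-\langle a_k,x\rangle-\tfrac12\langle S_k(x-x_k),x-x_k\rangle,$$

$$h_k(x)=h(x)-h(x_k)-B_k(x-x_k).$$

These data converge to $(f,h)$, and both $x_k$ and $x_k'$ are stationary for them. Thus $\bar x$ is not strongly stable.

(ii)⇒(iii): This is Fact 2.4(iii).

(iii)⇒(i): Suppose that $Cd=0$ with $C\in\partial_B\rho(\bar z)$ and $d\notin\mathbf R\sigma(\bar x)$. Take $f(x)=\frac12\|x-\bar z\|^2$ and $h(x)=\langle d,x-\bar x\rangle$. Then $(\bar z,0)$ is stationary, LICQ holds and $H=I$. So $\bar x$ is strongly stable by Lemma 3.2. But $J(C)\in\partial_B\psi(\bar z,0)$ has a zero row. ∎

**Definition 3.4.** A *tangent field* of $K$ near $\bar x$ is a map $\xi$ from a neighborhood of $\bar x$ to $\mathbf R^n$ such that $\xi(x)\in T(x)$ at all points $x\in K$ of that neighborhood.

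The extension of tangent vectors to Lipschitz fields is the basic feature of Mostowski's Lipschitz stratifications [18].

**Proposition 3.5.** *Suppose that every $t\in T(\bar x)$ is the value at $\bar x$ of a Lipschitz tangent field. Then the regular boundary condition holds at every $\bar z$ with $\bar z^+=\bar x$.*

Proof: Let $\xi(\bar x)=t$, and take $d,p_k,q_k$ as in Lemma 3.1. Then

$$0=\langle p_k^-,\xi(p_k^+)\rangle-\langle q_k^-,\xi(q_k^+)\rangle=\langle p_k^--q_k^-,\xi(p_k^+)\rangle+O(\|p_k^+-q_k^+\|).$$

Dividing by $\|p_k-q_k\|$ and passing to the limit gives $\langle d,t\rangle=0$. ∎

## 4 Counterexamples to the Conjecture.

Let $Q$ be a convex body, and let $K$ be the cone generated by $Q\times\{1\}$. For $\alpha>0$, the normal cone of $K$ at $\alpha(q,1)$ consists of the vectors $(v,-\langle v,q\rangle)$ with $v$ normal to $Q$ at $q$. Hence $K_0=\{0\}$, and $K_{r+1}$ is the union of the open rays through $Q_r\times\{1\}$. So $K$ has an analytic stratification whenever $Q$ has one.

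Projectors without directional derivatives were found by Kruskal [12] and Shapiro [22]. We use the same mechanism of oscillation across scales, and place the oscillation at a corner, where the stratification does not detect it. Semismoothness at $\bar z$ is meant as in [8], [17]: as $z\to\bar z$,

$$\rho(z)-\rho(\bar z)-C(z-\bar z)=o(\|z-\bar z\|)\qquad\text{for }C\in\partial_B\rho(z).$$

**Theorem 4.1.** *There is a closed convex cone in $\mathbf R^3$ with an analytic stratification whose projector is, at some point, neither directionally differentiable nor semismooth.*

Proof: Put $g(x)=-x$ for $x\le0$, and $g(x)=x^2(2+\sin\theta)$ for $x>0$, where $\theta=\log x$. For $x>0$,

$$g'(x)=x(4+2\sin\theta+\cos\theta),\qquad g''(x)=4+\sin\theta+3\cos\theta>0 .$$

Thus $Q=\{(x,t):g(x)\le t\le1\}$ is a convex body with three corners and three analytic open arcs. Let $K$ be the cone over $Q$. For $\bar z=(0,-1,1)$ we have $\bar z^+=(0,0,1)$.

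For small $x>0$, determine $\alpha,\beta,p$ by

$$z(x):=\alpha\,(x,g,1)+\beta\,(g',-1,g-xg')=\bar z+(p,0,0).$$

The last two coordinates give $\alpha,\beta=1+O(x^2)$ and $\alpha',\beta'=O(x)$. Hence

$$p=x+g'+O(x^3),\qquad p'=1+g''+O(x^2).$$

The second summand of $z(x)$ is normal to $K$ at the first. So the first coordinate of $\rho(z(x))$ is $q=\alpha x$, and

$$\frac qp=\frac1{5+2\sin\theta+\cos\theta}+o(1).$$

This has no limit as $x\downarrow0$, so the derivative in the direction $(1,0,0)$ does not exist.

The point $z(x)$ is interior to $V_2$, so $\rho$ is differentiable there. Semismoothness would require $q/p-q'/p'\to0$. Along $\theta\in2\pi\mathbf Z$ this difference tends to $\frac16-\frac18$. ∎

In particular, Propositions 3.17 and 3.19 of [17] are false. The upper semicontinuity invoked there does not give a remainder of order $o(\|z-\bar z\|)$. Polyhedral cones and the semidefinite cone are unaffected, since their projectors are known to be semismooth.

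**Theorem 4.2.** *There is a spectrahedral cone $K\subset\mathbf R^4$ with an analytic stratification for which the regular boundary condition fails. Moreover, some program over $K$ satisfies LICQ at every feasible point and has a strongly stable stationary solution at which $\partial_B\psi$ contains a singular matrix.*

Proof: *The cone.* Let $Q$ be the set of $(x,y,t)$ with $|x|\le1$, $|y|\le\frac12$, $t\le3$ and, for both $s=1$ and $s=-1$,

$$\begin{pmatrix}t-sy&0&x&0\\0&t-sy&0&y\\x&0&1&-y\\0&y&-y&1\end{pmatrix}\succeq O .$$

By the Schur complement, the two matrix inequalities say that $t\ge g(x,y):=|y|+m(x,y)$, where

$$m=\frac{x^2+y^2+R}{2(1-y^2)},\qquad R=\sqrt{a^2+b^2},\quad a=x^2-y^2,\quad b=2xy^2 .$$

The function $m$ is analytic except at the origin. It is $C^1$, because $\nabla R=O(|x|+|y|)$. Also $m(x,0)=x^2$, and $g<3$ on the rectangle because $R\le x^2+y^2$.

Thus $Q$ is defined by $m\pm y\le t$ and five linear inequalities, and the active gradients are always linearly independent. The stratum $Q_r$ is the set where exactly $3-r$ constraints are active. Away from the origin it is locally defined by analytic equations with independent gradients. Near the origin, the stratum through the origin is the parabola $\{y=0,\ t=x^2\}$.

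So the stratification of $Q$ is analytic. The cone $K$ over $Q$, with coordinates $(x,y,t,w)$, is defined by the homogenized inequalities and is spectrahedral.

*Failure of the regular boundary condition.* At $\bar x=(0,0,0,1)$ we have

$$\mathbf R\sigma(\bar x)=\{0\}\times\mathbf R^2\times\{0\}.$$

For small $P=(x,y)$ with $y>0$, put

$$e(P)=(P,\ g(P),\ 1),\qquad \nu(P)=\bigl(\nabla g(P),\ -1,\ g(P)-\langle\nabla g(P),P\rangle\bigr).$$

Then $\rho(e+\nu)=e$, and $e+\nu\to\bar z=(0,1,-1,1)$ as $P\to0$.

Compare $P=(\tau,\tau)$ with $P'=(\tau+\tau^2,\tau)$ as $\tau\downarrow0$. At both points,

$$\nabla m=(x,y)+\frac aR\,(x,-y)+O(\tau^2).$$

At $P$ we have $a=0$. At $P'$ we have $a\sim b\sim2\tau^3$, so $a/R\to1/\sqrt2$. The last coordinate of $\nu$ is $O(\tau^2)$ at both points. Therefore

$$e(P')-e(P)=O(\tau^2),\qquad \nu(P')-\nu(P)=\tau d+o(\tau),\qquad d=\tfrac1{\sqrt2}(1,-1,0,0).$$

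By Lemma 3.1, $Cd=0$ for some $C\in\partial_B\rho(\bar z)$. But $d\notin\mathbf R\sigma(\bar x)$.

*The program.* Take $f=\frac12\|\cdot-\bar z\|^2$ and $h=(x-y,\ w-1)$. At a feasible point, $|x|\le\frac12$. So the subspace $T$ at that point contains the point itself and a vector of the form $(1,0,*,0)$. No nonzero combination of the rows of $Dh$ is orthogonal to both vectors, and LICQ holds.

The point $(\bar z,0)$ is stationary with $H=I$, so $\bar x$ is strongly stable by Lemma 3.2. Since $Cd=0$, the matrix $J(C)$ has a zero row. ∎

**Remark 4.3.** The dimensions in both theorems are the least possible for cones. Cones of dimension at most two are polyhedral.

For Theorem 4.2, let $K\subset\mathbf R^3$ be a cone with interior and with a $C^2$ stratification. The stratum $K_2$ is open in the boundary, by invariance of domain, so $C^1$ tangent fields exist there. At a nonzero point of $K_1$, the multiples of $\xi(x)=x$ suffice. At the origin, at points of $K_0$ and at interior points, constant fields suffice. Proposition 3.5 then gives the regular boundary condition everywhere.

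## 5 Characterization of Strong Stability by the Signs of Determinants.

The *index* of a symmetric matrix is its number of negative eigenvalues. The following theorem proves a conjecture of Šverák.

**Fact 5.1.** *(Guerra and Tione [9, Theorem 1.1]) Let $u$ have a locally Lipschitz gradient on a connected open subset of $\mathbf R^m$. Suppose that $s\det D^2u\ge\varepsilon$ almost everywhere, where $s\in\{1,-1\}$ and $\varepsilon>0$. Then the index of $D^2u$ is constant almost everywhere.*

A constant index does not make $\nabla u$ locally injective. An extremal Hessian supplies what is missing.

**Proposition 5.2.** *Let $u$ satisfy the hypotheses of Fact 5.1 on a ball about $\bar y$. If $\partial_B\nabla u(\bar y)$ has a least or a greatest element, then $\nabla u$ is Lipschitz homeomorphic around $\bar y$.*

Proof: Replacing $u$ by $-u$ if necessary, assume that $G_0$ is a greatest element. Let $j$ be the index given by Fact 5.1. Let $\mathcal G$ be the compact set of limits at $\bar y$ of Hessians of index $j$. Its members are nonsingular, so they also have index $j$.

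By Fact 2.4(ii), $G_0$ is a convex combination of members of $\mathcal G$. Each of them is $\preceq G_0$, and so $G_0\in\mathcal G$. In particular, $G_0$ has index $j$.

Write $y=(a,b)$, where $a$ and $b$ lie in the negative and positive spectral subspaces of $G_0$. For $G\in\mathcal G$, the $j\times j$ block $G_{aa}\preceq(G_0)_{aa}$ is negative definite. This block accounts for the whole index of $G$, so the Schur complement

$$G_{bb}-G_{ba}G_{aa}^{-1}G_{ab}$$

is positive definite. By compactness there is $c>0$ such that, almost everywhere near $\bar y$, the $aa$ block of $D^2u$ is $\preceq-cI$ and its Schur complement is $\succeq cI$.

Put $\Theta(a,b)=(\nabla_au(a,b),\,b)$. Mollification shows that $-\nabla_au(\cdot,b)$ is strongly monotone with constant $c$ for every nearby $b$. If $\Lambda$ is a Lipschitz constant of $\nabla u$, then

$$c\|a-a'\|\le\|\nabla_au(a,b)-\nabla_au(a',b')\|+\Lambda\|b-b'\|.$$

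So $\Theta$ is Lipschitz homeomorphic around $\bar y$.

On a product of balls about $\Theta(\bar y)$, write

$$(\nabla u\circ\Theta^{-1})(p,b)=(p,\ w(p,b)).$$

The map $w$ is Lipschitz. Since $\Theta$ preserves null sets, the chain rule applies almost everywhere, and it identifies $D_bw$ with the Schur complement above. Thus $w(p,\cdot)$ is strongly monotone with constant $c$ for every nearby $p$.

The estimate used for $\Theta$ now shows that $\nabla u\circ\Theta^{-1}$ is Lipschitz homeomorphic. Hence so is $\nabla u$. ∎

The following theorem applies to saddle points as well as to minimizers. It does not assume that $\bar x$ is isolated.

**Theorem 5.3.** *Let $(\bar z,\bar\lambda)$ be a stationary point of $\mathbf{Pro}(f,h;K)$ with LICQ at $\bar x=\bar z^+$. Suppose that the regular boundary condition holds at $\bar z$, and that $\partial_B\rho(\bar z)$ has a least or a greatest element. Then (1)–(4) are equivalent.*

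(1) *$\bar x$ is strongly stable.*

(2) *$\psi$ is Lipschitz homeomorphic around $(\bar z,\bar\lambda)$.*

(3) *$\partial_B\psi(\bar z,\bar\lambda)$ is coherently oriented.*

(4) *There are $s\in\{1,-1\}$ and $\varepsilon>0$ such that $s\det J(D\rho(z))\ge\varepsilon$ for almost every $z$ near $\bar z$.*

*If $\rho$ is directionally differentiable near $\bar z$, they are also equivalent to:*

(5) *$\psi^{-1}$ has the Aubin property at $0$ for $(\bar z,\bar\lambda)$.*

Proof: (1)⇔(2) is Theorem 3.3, and (2)⇒(3) is Fact 2.4(iii). For $C\in\partial_B\rho(\bar z)$ we have $J(C)\in\partial_B\psi(\bar z,\bar\lambda)$. So (3)⇒(4) follows from Fact 2.4(i).

(4)⇒(2): Write $y=(z,\lambda)$, $\bar y=(\bar z,\bar\lambda)$ and $\tilde\rho(y)=(z^+,\lambda)$. For a symmetric matrix $M$, put

$$\psi_M(y)=y-(I-M)\tilde\rho(y).$$

Let $M_0=\nabla^2L(\bar x,\bar\lambda)$ be the Hessian in both variables. Then $D\psi_{M_0}=J(D\rho)$ almost everywhere.

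Since $\|D\tilde\rho\|\le1$, there is a constant $\kappa$ such that, for all $M$ close to $M_0$,

$$s\det D\psi_M\ge\varepsilon/2,\qquad\|(D\psi_M)^{-1}\|\le\kappa$$

almost everywhere near $\bar y$. Fix such a symmetric $M$ with $I-M$ invertible and $\|M-M_0\|<1/\kappa$.

The map

$$(I-M)^{-1}\psi_M(y)=(I-M)^{-1}y-\tilde\rho(y)$$

is a gradient by Fact 2.4(iv). Its B-subderivative at $\bar y$ consists of the matrices

$$(I-M)^{-1}-\operatorname{diag}(C,I),\qquad C\in\partial_B\rho(\bar z),$$

and so has a greatest or a least element. By Proposition 5.2, $\psi_M$ is Lipschitz homeomorphic around $\bar y$.

The derivative of its local inverse has norm at most $\kappa$ almost everywhere. So that inverse has Lipschitz constant $\kappa$ on a ball. Finally,

$$\psi(y)-\psi_M(y)=\nabla L(\tilde\rho(y))-M\tilde\rho(y)$$

has Lipschitz constant less than $1/\kappa$ near $\bar y$. This proves (2).

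Clearly (2)⇒(5). Assume (5) and directional differentiability. Then $\psi$ is open near $\bar y$, and its Jacobians have uniformly bounded inverses. We use two known results:

- A Lipschitz, directionally differentiable map between spaces of equal dimension has locally discrete fibers if its inverse has the Aubin property (Fusek [7]; see [14, Lemma 2.9]).
- The local degrees of a discrete open map on a connected open set have one sign (Černavskiĭ and Väisälä; see [23]).

At a nonsingular Jacobian, the local degree is the sign of the determinant. Hence (3) holds. ∎

If $K$ has a $C^2$ stratification, Lemma 2.7 allows $D\rho(z)$ in (4) to be replaced by $\Gamma_K(z)$. Under the hypotheses of the theorem, strong stability is then decided by $H$, $B$ and the curvatures of the nearby strata.

The next example shows that the hypothesis of an extremal element cannot be omitted, even where both conclusions of the conjecture hold. Homogeneous saddles of this kind appear in [10]; see also the counterexample in [14]. Here half of one is attached to an edge.

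**Example 5.4.** In polar coordinates in the $(x,y)$ plane, let $m=-r^2\cos4\theta$. Its Hessian in the polar frame is

$$\begin{pmatrix}-2\cos4\theta&4\sin4\theta\\4\sin4\theta&14\cos4\theta\end{pmatrix},$$

which has norm less than $16$ and determinant at most $-16$. Hence

$$g=|y|+8(x^2+y^2)+m$$

is convex. Its epigraph $K=\{t\ge g\}$ is semialgebraic, so $\rho$ is directionally differentiable. The stratification is analytic, with $K_1=\{(x,0,7x^2)\}$. The Lipschitz tangent field $(1,0,\partial_xg)$ gives the regular boundary condition along $K_1$.

Take $f=t-y-8(x^2+y^2)$, no equality constraints, and $\bar z=(0,1,-1)$. For small $\varepsilon>0$, the objective $f+\varepsilon y$ has stationary solutions above both $(0,0)$ and $(0,\varepsilon/2)$. So the origin is not strongly stable.

Nevertheless, (3) holds. Near $\bar z$, the set $V_2$ is open and projects into $y>0$. The set

$$V_1=\{(x,0,7x^2)+\tau(14x,s,-1):\ |s|\le1,\ \tau\ge0\}$$

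has a smooth boundary there. Hence every Jacobian of $\rho$ near $\bar z$ equals $\Gamma_K$.

If the columns of $P$ form an orthonormal basis of $T(z^+)$, then, in that basis,

$$\det J(\Gamma_K(z))=\frac{\det(A_z+P^THP)}{\det(I+A_z)} .$$

The denominator is positive and bounded. Let $-\tau$ be the last coordinate of $z^-$, so that $\tau\to1$ as $z\to\bar z$. In the graph coordinates, the quadratic form in the numerator is $\tau D^2m+16(\tau-1)I$ on $K_2$ and $14\tau-16$ on $K_1$. So all these determinants are bounded above by a negative number.

Since $H-I$ is invertible, $\psi$ and $\rho$ are differentiable at the same points. This proves (3).

## 6 Convex Sets Whose Projectors Have a Least Jacobian.

We now derive the following condition from the geometry of $K$. It implies the regular boundary condition, and therefore both hypotheses on $K$ in Theorem 5.3.

**Condition 6.1.** (least Jacobian condition at $x\in K$) *For every $v\in\sigma(x)$, the set $\partial_B\rho(x+v)$ has a least element, and the kernel of this element is $\mathbf R\sigma(x)$.*

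Normals on the relative boundary of $\sigma(x)$ are included, so strict complementarity is not required. We begin with two lemmas that hold for every closed convex set.

**Lemma 6.2.** *For every $z$ there is $C_0\in\partial_B\rho(z)$ with $\mathbf R\sigma(z^+)\subset\ker C_0$.*

Proof: The graph of $\partial_B\rho$ is closed, so we may assume that $z^-\in\operatorname{ri}\sigma(z^+)$. Let $e_1,\dots,e_j$ be an orthonormal basis of $\mathbf R\sigma(z^+)$. Let $Q$ be the centered cube of side $\delta$ in this subspace. For small $\delta$, we have $\rho=z^+$ on $z+Q$.

For $t\in T(z^+)$, it follows that $\|\rho-z^+\|\le\|t\|$ on $z+t+Q$. For almost every $t$, the map $\rho$ is differentiable at almost every point of this cube. Integration along coordinate lines bounds the mean of $\sum_i\langle e_i,D\rho\,e_i\rangle$ over the cube by $2j\|t\|/\delta$.

Let $t\to0$ and then $\delta\to0$. We obtain $C_0\in\partial_B\rho(z)$ with $\sum_i\langle e_i,C_0e_i\rangle=0$. Since $C_0\succeq O$, it annihilates each $e_i$. ∎

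**Lemma 6.3.** *Suppose that all members of $\partial_B\rho(z)$ have the same restriction to a subspace $E$, and map $E$ onto $T(z^+)$. Then $\partial_B\rho(z)$ has a least element, with kernel $\mathbf R\sigma(z^+)$.*

Proof: Take $C_0$ from Lemma 6.2. Its range is contained in $T(z^+)$, and so equals it by hypothesis.

Given $y\in\mathbf R^n$, choose $u\in E$ with $C_0u=C_0y$. For $C\in\partial_B\rho(z)$, expanding $\langle y-u,C(y-u)\rangle\ge0$ gives

$$\langle y,Cy\rangle\ge2\langle y,C_0u\rangle-\langle u,C_0u\rangle=\langle y,C_0y\rangle .$$

Thus $C\succeq C_0$. ∎

**Theorem 6.4.** *Suppose that every $t\in T(\bar x)$ is the value at $\bar x$ of a $C^1$ tangent field. Then Condition 6.1 holds at $\bar x$.*

Proof: Let $v\in\sigma(\bar x)$, and let $\xi$ be such a field with $\xi(\bar x)=t$. The function $z\mapsto\langle z^-,\xi(z^+)\rangle$ vanishes near $\bar x+v$. Differentiate it where $\rho$ is differentiable, and pass to the limit. This gives

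$$C\bigl(t-D\xi(\bar x)^Tv\bigr)=t\qquad\text{for all }C\in\partial_B\rho(\bar x+v).$$

Let $t$ run through a basis of $T(\bar x)$, and apply Lemma 6.3 to the span of the vectors in parentheses. ∎

**Remark 6.5.** Theorem 6.4 applies in the following cases.

(i) The point $\bar x$ belongs to $K_0$, and $K$ is arbitrary.

(ii) $K$ is $C^2$-cone reducible at $\bar x$ in the sense of [2]. That is, $K=\Xi^{-1}(P)$ locally, for a pointed closed convex cone $P$ and a $C^2$ submersion $\Xi$ with $\Xi(\bar x)=0$. Here $T(\bar x)=\ker D\Xi(\bar x)$, and we take $\xi(x)$ to be the orthogonal projection of $t$ onto $\ker D\Xi(x)$.

(iii) $K$ is a cone in $\mathbf R^3$ with a $C^2$ stratification, by Remark 4.3. This includes the cone of Theorem 4.1.

By Example 5.4, the $C^1$ fields cannot be replaced by Lipschitz fields.

The next proof adapts the use of Whitney's condition in the projection formula of Bolte, Daniilidis, Lewis and Shiota [1].

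**Theorem 6.6.** *Let $K$ be semialgebraic, or more generally definable in an o-minimal structure on the real field. For each $r$ there is a definable set $Z_r\subset K_r$ of dimension less than $r$ such that Condition 6.1 holds at every point of $K_r\setminus Z_r$. In particular, $Z_0$ is empty.*

Proof: The graph of $\rho$ and the sets $K_r$ are definable. By [5], the graph has a finite definable $C^1$ Whitney stratification compatible with the sets $\{(z,\rho(z)):z\in V_r\}$.

Since $\rho$ is Lipschitz, these strata project diffeomorphically onto manifolds $\Sigma$ that partition $\mathbf R^n$, and each $\rho|\Sigma$ is $C^1$. The open ones cover almost all of $\mathbf R^n$.

Let $z\in\Sigma$, and let $C$ be a limit at $z$ of Jacobians from an open stratum. Whitney's condition (a) says that the graph of $C$ contains the tangent space of the stratum through $(z,\rho(z))$. In other words,

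$$C=D(\rho|\Sigma)(z)\quad\text{on }T_z\Sigma .\tag{2}$$

By Fact 2.4(ii), equation (2) holds for every $C\in\partial_B\rho(z)$.

Suppose that $\Sigma\subset V_r$. The velocity of a two-sided differentiable curve in $K$ is orthogonal to the normal cone. So $D(\rho|\Sigma)(z)$ maps into the $r$-dimensional space $T(z^+)$.

Let $Z_r$ be the image under $\rho$ of the points of these manifolds $\Sigma$ at which this derivative has rank less than $r$. The definable Sard theorem gives $\dim Z_r<r$. If $z^+\in K_r\setminus Z_r$, the derivative maps onto $T(z^+)$. Lemma 6.3 then applies with $E=T_z\Sigma$. ∎

Theorem 4.2 and Example 5.4 show that the exceptional sets cannot be removed.

Our last result is the closest in form to the conjecture. It needs no vector fields, no curvature bounds and no algebraic structure. Continuity of normal cones along a manifold is part of Lewis's partial smoothness [13]. Paired primal and dual stratifications were used for identification in [6].

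**Condition 6.7.** (the faces of the cone $K$ do not degenerate) *Whenever normal cones $G_k$ of $K$ converge to a cone $G$ in the sense of Painlevé and Kuratowski, $G$ is a normal cone of $K$, and for all large $k$,*

$$\dim G_k=\dim G,\qquad\dim(K\cap G_k^\perp)=\dim(K\cap G^\perp).$$

Polyhedral cones satisfy this condition because they have finitely many faces. The semidefinite cone satisfies it because its faces are parametrized by finitely many compact Grassmannians.

**Theorem 6.8.** *Let $K$ be a closed convex cone satisfying Condition 6.7. If both $K$ and $K^\circ$ have $C^2$ stratifications, then $\Gamma_K(z)$ is the least element of $\partial_B\rho(z)$ for every $z$. In particular, Condition 6.1 holds everywhere on $K$.*

Proof: By Moreau's decomposition, the projection of $z$ onto $K^\circ$ is $z^-$.

*Step 1: comparison of the two curvature matrices.* We show that

$$\Gamma_K(z)+\Gamma_{K^\circ}(z)\preceq I\qquad\text{for every }z.\tag{3}$$

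Take $C^2$ curves $c$ and $c^\circ$ through $z^+$ and $z^-$, in the corresponding strata of $K$ and $K^\circ$, with velocities $t$ and $t^\circ$. The function $\langle c,c^\circ\rangle$ is nonpositive and vanishes at zero. Its second derivative gives

$$2\langle t,t^\circ\rangle\le\langle A_zt,t\rangle+\langle A_z^\circ t^\circ,t^\circ\rangle,$$

where $A_z^\circ$ is the operator of Definition 2.6 for $K^\circ$. Hence the sum of the expressions maximized in (1), for $K$ and for $K^\circ$, is at most

$$2\langle y,t+t^\circ\rangle-\|t+t^\circ\|^2\le\|y\|^2 .$$

This proves (3).

*Step 2: equality on almost every fiber.* By Lemma 2.7, the set

$$\Omega=\{z:\ D\rho(z)=\Gamma_K(z)=I-\Gamma_{K^\circ}(z)\}$$

has full measure. We claim that, for almost every $z$, the set $\Omega$ is dense in the fiber $z^++\sigma(z^+)$.

The local diffeomorphisms in the proof of Lemma 2.7 show that

$$\{(x,v)\in\mathcal N_r:\ v\in\sigma(x),\ x+v\notin\Omega\}$$

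is null in $\mathcal N_r$. By Fubini's theorem, its fiber is null for all $x$ outside a null subset $X_r$ of $K_r$. For these $x$ the density follows, since $\sigma(x)$ is convex and has full dimension in the normal space. Finally, $\rho^{-1}(X_r)$ lies in the $C^1$ image of a null subset of $\mathcal N_r$, and so is null. This proves the claim.

*Step 3: the lower bound.* Let $C=\lim D\rho(z_k)$, where the points $z_k\to\bar z$ belong to $\Omega$ and have the density property of Step 2. Pass to a subsequence along which $G_k=\sigma(z_k^+)$ converges to a cone $G$. Then $\bar z^-\in G\subset\sigma(\bar z^+)$.

Fix $w\in\operatorname{ri}G$. By Step 2, there are $w_k\in\operatorname{ri}G_k$ with $w_k\to w$ and $z_k+w_k\in\Omega$. We have

$$z_k^-+w_k\in\operatorname{ri}G_k,\qquad\bar z^-+w\in\operatorname{ri}G .$$

The normal cones of $K^\circ$ at these points are therefore $K\cap G_k^\perp$ and $K\cap G^\perp$. By Condition 6.7, the points lie in one stratum of $K^\circ$ for all large $k$.

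Lemma 2.7(i), applied to both cones, and inequality (3) now give

$$D\rho(z_k)\succeq\Gamma_K(z_k+w_k)=I-\Gamma_{K^\circ}(z_k+w_k)\ \longrightarrow\ I-\Gamma_{K^\circ}(\bar z+w)\succeq\Gamma_K(\bar z+w).$$

Letting $w\to0$, we obtain $C\succeq\Gamma_K(\bar z)$. By Fact 2.4(ii), this bound holds for every member of $\partial_B\rho(\bar z)$.

*Step 4: the bound is attained.* Let $\bar x=\bar z^+\in K_r$. We first show that $\sigma$ is continuous along $K_r$. Suppose that $x_k\to\bar x$ in $K_r$ and $\sigma(x_k)\to G$. By Condition 6.7, $G=K^\circ\cap y^\perp$ for some $y\in K$, and $G\subset\sigma(\bar x)$ has the same span as $\sigma(\bar x)$. Hence $\sigma(\bar x)\subset y^\perp$, and $G=\sigma(\bar x)$.

Let $v\in\operatorname{ri}\sigma(\bar x)$. Every $(x,v')\in\mathcal N_r$ near $(\bar x,v)$ satisfies $v'\in\sigma(x)$. Otherwise, separation within the normal spaces and passage to the limit would give a unit vector $e\in\mathbf R\sigma(\bar x)$ that is nonpositive on $\sigma(\bar x)$ and satisfies $\langle e,v\rangle\ge0$. This is impossible for $v$ in the relative interior.

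Thus $\bar x+v$ is interior to $V_r$, and $D\rho(\bar x+v)=\Gamma_K(\bar x+v)$. Letting $v\to\bar z^-$ gives $\Gamma_K(\bar z)\in\partial_B\rho(\bar z)$. ∎

**Corollary 6.9.** *Let $\bar x$ be a stationary solution of $\mathbf{Pro}(f,h;K)$ at which LICQ holds. Statements (1)–(4) of Theorem 5.3 are equivalent in each of the following cases.*

(i) *Every vector of $T(\bar x)$ extends to a $C^1$ tangent field.*

(ii) *$K$ is definable and $\bar x\in K_r\setminus Z_r$.*

(iii) *$K$ is a cone satisfying Condition 6.7, and both $K$ and $K^\circ$ have $C^2$ stratifications.*

For a self-dual cone, the stratification of $K^\circ=-K$ is automatic. So the second assertion of the conjecture, and Kojima's criterion under LICQ, hold for every $C^2$ stratified self-dual cone whose faces do not degenerate.

## 7 Conclusions.

Both assertions of Conjecture 5.7 of [17] are false, and Kojima's criterion can fail on a spectrahedral cone with analytic strata. Smoothness of each stratum does not control how curvature behaves as one stratum approaches another.

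The least Jacobian condition provides enough control. Under LICQ, it makes strong stability equivalent to coherent orientation, with no assumption of semismoothness, isolation or degree. It follows from $C^1$ tangent fields, holds outside the exceptional sets $Z_r$ of a definable convex set, and holds for cones that are $C^2$ stratified together with their polars and have nondegenerating faces.

We do not claim that the least Jacobian condition is necessary. We also leave open whether the hypotheses of Theorem 6.8 imply directional differentiability of the projector.
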